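# Graph Random Features at the Optimal $1/n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph random features (GRFs) turn a function of a weighted adjacency matrix into dot products of sparse vectors, which lets linear attention be masked by the topology of a graph. Reid et al. (2024a) proved that $n$ walks per node estimate a mask entry to accuracy $t$ with failure probability $2e^{-\Omega(nt^2)}$. Under the same hypotheses, we construct unbiased features with failure probability $2e^{-\Omega(n^2t^2)}$. They still have $\mathcal O(n)$ nonzero entries and take $\mathcal O(n)$ time in expectation, whatever the size and degrees of the graph. The cost per node of accuracy $t$ and confidence $1-\delta$ therefore falls from $t^{-2}\log(1/\delta)$ to its square root. We prove that this is optimal in both $t$ and $\delta$ among all algorithms that probe the graph locally. We also show that coupling the walkers inside an ordinary GRF cannot achieve it.

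## 1 Introduction

A transformer can be told about the graph underlying its tokens by multiplying its attention matrix entrywise by a *topological mask*. An effective choice is a learnable power series of the weighted adjacency matrix. Linear attention never forms the attention matrix, so the mask has to be supplied in factorised form, as dot products between features of individual nodes. The sparsity of these features then determines the running time.

**Graph random features.** GRFs build such features from random walks (Choromanski, 2023; Reid et al., 2024b). The main theorem of Reid et al. (2024a) shows that $n$ walks per node give an error of order $n^{-1/2}$, independently of the number of nodes $N$. To our knowledge this remains the best general concentration bound for GRFs. Zhang et al. (2025) use it unchanged. Walker couplings (Reid et al., 2023, 2024c,d) and walk stitching (Choromanski et al., 2026) reduce variance, but are not shown to improve the rate.

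**Local estimation.** A separate literature estimates one random walk probability at a time by exploring the graph from both endpoints. It reaches cost $1/t$ or better on graphs of bounded degree, but its bounds grow polynomially with the degree (Lofgren et al., 2015; Yang et al., 2025; Cui et al., 2025; see App. B). The GRF theorem permits arbitrary degrees. This leads us to ask: *at that level of generality, how accurate can features built from $n$ walks be?*

**Our contributions.** We show that the answer is $\Theta(1/n)$.

1. We introduce *scheduled GRFs*, in which crowded walkers move first and two walkers interact only if they occupy the same node at the same moment. We prove a Gaussian tail bound at scale $1/n$ (Thm. 3.2).
2. We extend the guarantee to hold for all mask coefficients simultaneously, so these can be learned after the walks are frozen. For the normalised adjacency matrix, the total cost depends on the degrees only through their average (Cor. 3.4).
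3. We prove a matching lower bound for local algorithms (Thm. 4.1). We also prove an $n^{-3/4}$ barrier for ordinary GRFs with coupled walkers (Prop. 4.2), and a nearly matching sparsity bound that allows unlimited computation (Prop. 4.3).

## 2 Preliminaries

**Topological masks.** Let $\mathcal G$ be an undirected graph with $N$ nodes, edge set $\mathcal E$, degrees $d_u$ and symmetric real weighted adjacency matrix $\mathbf W\ne0$. The mask is
$$\mathbf M_\alpha=\sum_{k\ge0}\alpha_k\mathbf W^k .$$
If $\alpha=f*f$ is a discrete convolution, then $\mathbf M_\alpha=\mathbf\Phi^2$ with $\mathbf\Phi=\sum_kf_k\mathbf W^k$.

**The existing bound.** An ordinary GRF $\widehat\phi(i)$ estimates row $i$ of $\mathbf\Phi$ from $n$ independent walks, each halting with probability $p\in(0,1)$ per step. Suppose that
$$c:=\sum_{k\ge0}|f_k|\Big(\max_{u,q}\frac{|\mathbf W_{uq}|d_u}{1-p}\Big)^k<\infty .$$
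Thm. 3.1 of Reid et al. (2024a) states that
$$\Pr\big(|\widehat\phi(i)^\top\widehat\phi(j)-(\mathbf M_\alpha)_{ij}|>t\big)\le2\exp\Big(-\frac{t^2n^3}{2(2n-1)^2c^4}\Big).\tag{1}$$
A sharper analysis cannot improve this rate. On a single edge of unit weight, with $f=(1,1)$ and $p=1/2$, the off-diagonal estimate is distributed as $\frac2n\mathrm{Bin}(2n,\frac12)$ and has variance $2/n$. The features themselves must change.

**Our hypotheses.** Fix $\rho>0$ and node weights $h_u\ge1$ such that
$$\sum_q|\mathbf W_{uq}|h_q\le\rho h_u\quad\text{for all }u,\qquad C_\alpha:=\sum_{k\ge0}|\alpha_k|\Big(\frac{\rho}{1-p}\Big)^k<\infty.\tag{2}$$
Three cases are of interest.

- **(a)** Take $h\equiv1$ and $\rho=\max_{u,q}|\mathbf W_{uq}|d_u$. If $\alpha=f*f$, then $C_\alpha\le c^2$. Thus (2) holds whenever the hypotheses of (1) do.
- **(b)** For the normalised adjacency matrix, with edge weights $1/\sqrt{d_ud_q}$, take $h_u=\sqrt{\max(d_u,1)}$ and $\rho=1$. Then $C_\alpha$ does not depend on the graph, whereas the maximum in the definition of $c$ grows as $\sqrt{N-1}$ on a star.
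- **(c)** For uneven edge weights, take $h\equiv1$ and $\rho=\max_u\sum_q|\mathbf W_{uq}|$, which can be much smaller than in (a).

We assign unit cost to real arithmetic, uniform random numbers, hash table operations and coefficient lookups. A random variable $X$ is *$v$-sub-Gaussian* if $\mathbb Ee^{\theta X}\le e^{\theta^2v/2}$ for all $\theta\in\mathbb R$. This implies $\mathbb EX=0$ and $\Pr(|X|>t)\le2e^{-t^2/(2v)}$.

**Remainder of manuscript.** Sec. 3 constructs the features and states their guarantees. Sec. 4 gives the lower bounds. App. A contains the remaining proofs, and App. B discusses related work.

## 3 Towards the optimal rate

Set
$$\gamma=\sqrt{1-p},\qquad\mathbf B=\frac\gamma\rho\mathbf W,\qquad\beta_k=\alpha_k\Big(\frac\rho\gamma\Big)^k,\qquad P_{uq}=|\mathbf B_{uq}|\frac{h_q}{h_u}.$$
Then $\mathbf M_\alpha=\sum_k\beta_k\mathbf B^k$ and $\sum_qP_{uq}\le\gamma$. The symmetric matrix $\mathbf B$ is similar to $[\mathbf B_{uq}h_q/h_u]$, whose absolute row sums are at most $\gamma$. Hence $\|\mathbf B\|_2\le\gamma$.

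### 3.1 Scheduled walks

A live walker has a *state* $(u,a,\sigma)$, consisting of its node, its age (the number of hops made) and a sign. For every node $u$, fix disjoint intervals $I_{uq}\subset[0,1)$ of lengths $P_{uq}$. A walker in state $(u,a,\sigma)$ is moved using a number $U\in[0,1)$. If $U\in I_{uq}$, it enters the state $(q,a+1,\sigma\operatorname{sgn}\mathbf W_{uq})$. If $U$ lies in none of the intervals, it halts.

> **Algorithm 1: the ensemble of node $i$.**
> 1. Place $n_i=\lceil nh_i^2\rceil$ walkers in state $(i,0,+1)$.
> 2. For each *round* $\ell=\lfloor\log_2n_i\rfloor,\dots,1,0$, put $m=2^\ell$. While some state holds at least $m$ walkers:
>    - select a *batch* of $m$ walkers in one such state, by any fixed rule;
>    - draw independent $U_s\sim\mathrm{Unif}[\frac{s-1}m,\frac sm)$ for $s=1,\dots,m$;
>    - assign these numbers to the batch in uniformly random order, and move its walkers.

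Given the past, the number assigned to any one walker is uniform on $[0,1)$. A walker therefore reaches age $a$ with probability at most $\gamma^a$, and the algorithm terminates almost surely. We regard rounds with $2^\ell>n_i$ as empty. By construction,
$$\text{after round }\ell,\text{ every state holds fewer than }2^\ell\text{ walkers.}\tag{3}$$
In particular, all walkers have halted after round $0$.

A *visit* $x$ is the stay of one walker in one state $(u(x),a(x),\sigma(x))$. Write $\mathrm{in}(x)$ and $\mathrm{out}(x)$ for the rounds in which it begins and ends, with $\mathrm{in}(x)=\infty$ for initial visits.

Every node runs Algorithm 1 twice, once as a query and once as a key, and all runs are independent. Given $i$ and $j$, replay the query ensemble of $i$ and the key ensemble of $j$ in the order
$$\dots,\ \text{query round }\ell,\ \text{key round }\ell,\ \text{query round }\ell-1,\ \text{key round }\ell-1,\ \dots\tag{4}$$
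Batches move instantaneously. A query visit $x$ and a key visit $x'$ *meet* if they are at the same node and are in progress at a common moment of this replay. Our estimator is
$$(\widehat{\mathbf M}_\alpha)_{ij}:=\frac{h_ih_j}{n_in_j}\sum_{x,x'\text{ meet}}\frac{\sigma(x)\sigma(x')}{h_{u(x)}^2}\,\beta_{a(x)+a(x')}.\tag{5}$$
It requires no deconvolution of $\alpha$. It is nonnegative whenever $\mathbf W$ and $\alpha$ are.

### 3.2 Meetings as dot products

To be useful for masking, (5) must factorise. Let $e_0,e_1,\dots$ be standard basis vectors, and put $e_\infty=0$. Encode ages by
$$A_Q(a)=\Big(\sum_{b=0}^a\beta_{a+b}e_b\Big)\oplus e_a,\qquad A_K(b)=e_b\oplus\Big(\sum_{a=0}^{b-1}\beta_{a+b}e_a\Big),$$
and rounds by
$$T_Q(x)=1\oplus\Big(-\sum_{\ell=0}^{\mathrm{out}(x)}e_\ell\Big)\oplus e_{\mathrm{in}(x)},\qquad T_K(x)=1\oplus e_{\mathrm{in}(x)}\oplus\Big(-\sum_{\ell=0}^{\mathrm{out}(x)-1}e_\ell\Big).$$
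For $\bullet\in\{Q,K\}$, the *scheduled GRF* of node $i$ is the finitely supported vector
$$\widehat\phi_\bullet(i):=\frac{h_i}{n_i}\sum_x\frac{\sigma(x)}{h_{u(x)}}\;e_{u(x)}\otimes A_\bullet(a(x))\otimes T_\bullet(x),\tag{6}$$
where the sum runs over the visits of the corresponding ensemble of $i$.

**Lemma 3.1 (Factorisation).** *For all $i,j$, we have $\widehat\phi_Q(i)^\top\widehat\phi_K(j)=(\widehat{\mathbf M}_\alpha)_{ij}$.*

*Proof.* First, $A_Q(a)^\top A_K(b)=\beta_{a+b}(\mathbb I[b\le a]+\mathbb I[a<b])=\beta_{a+b}$. Second,
$$T_Q(x)^\top T_K(x')=1-\mathbb I[\mathrm{in}(x')\le\mathrm{out}(x)]-\mathbb I[\mathrm{in}(x)<\mathrm{out}(x')].$$
By (4), the first indicator says that $x$ ends before $x'$ begins. The second says that $x'$ ends before $x$ begins. These events are disjoint, and the visits overlap in time exactly when neither occurs. Expanding the dot product gives (5). ∎

The replay is thus never carried out. Each node computes its features on its own.

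### 3.3 Theoretical results: sharper estimators with sparse features

**Theorem 3.2 (Concentration at rate $1/n$).** *Assume (2). For every $n\ge1$ and all nodes $i,j$, including $i=j$, the estimator $\widehat\phi_Q(i)^\top\widehat\phi_K(j)$ is unbiased, and for all $t>0$,*
$$\Pr\big(|\widehat\phi_Q(i)^\top\widehat\phi_K(j)-(\mathbf M_\alpha)_{ij}|>t\big)\le2\exp\Big(-\frac{p^2n^2t^2}{3C_\alpha^2}\Big).\tag{7}$$
*In particular, under the hypotheses of (1), $n$ walkers per ensemble give the bound $2\exp(-p^2n^2t^2/(3c^4))$. Moreover, if the same walks are used for every $\alpha$, then for all $C>0$,*
$$\Pr\Big(\sup_{\alpha:\,C_\alpha\le C}|(\widehat{\mathbf M}_\alpha)_{ij}-(\mathbf M_\alpha)_{ij}|>t\Big)\le\frac4p\exp\Big(-\frac{p^2n^2t^2}{6C^2}\Big).\tag{8}$$

*Proof sketch.* The complete argument is in App. A.1. Take $h\equiv1$ and count the meetings of total age $k$. As the replay proceeds, the expected final count is a martingale. Stratification bounds the variance added by a batch in terms of the squared $\ell_2$ norm of the *opposite* ensemble's occupation numbers, with no factor for the batch size or the degree. When a batch of size $m$ moves, (3) keeps these occupation numbers below $2m$, so their squared norm is $\mathcal O(mn)$. Each moving walker is therefore charged $\mathcal O(n)$, and the total variance is $\mathcal O(n^2)$ for fixed $k$ and $p$. Dividing the count by $n^2$ leaves an error of order $1/n$.

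The extra coordinates in (6) do not cost even a logarithmic factor in $n$.

**Lemma 3.3 (Sparsity and running time).** *Each feature $\widehat\phi_\bullet(i)$ has at most $12n_i/p^2$ nonzero entries in expectation. With probability at least $1-\delta$, it has $\mathcal O((n_i+\log^2(2/\delta))/p^2)$ nonzero entries. It can be computed in expected time $\mathcal O(n_i/p^2)$. Cases (a) and (b) need no preprocessing and make $\mathcal O(n_i/p)$ adjacency list lookups in expectation. Otherwise, a single $\mathcal O(N+|\mathcal E|)$ preprocessing pass suffices.*

The proof is in App. A.2.

**Corollary 3.4 (Faster topological masking).** *Fix $p$, a bound on $C_\alpha$, and the dimensions of the attention features and values. For $t,\delta\in(0,\frac12)$, linear attention can be masked by an unbiased estimate of $\mathbf M_\alpha$, each entry of which is $t$-accurate with probability at least $1-\delta$, in expected time*
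$$\mathcal O\big(N\,t^{-1}\sqrt{\log(1/\delta)}\big)\ \text{ in case (a)},\qquad\mathcal O\big((N+|\mathcal E|)\,t^{-1}\sqrt{\log(1/\delta)}\big)\ \text{ in case (b)}.$$

*Proof.* Take $n=\lceil C_\alpha\sqrt{3\log(2/\delta)}/(pt)\rceil$ in (7). Let $\varphi$ be the attention feature map. Following Reid et al. (2024a), run linear attention with the features $\varphi(\mathbf q_i)\otimes\widehat\phi_Q(i)$ and $\varphi(\mathbf k_j)\otimes\widehat\phi_K(j)$. Their dot product is $\varphi(\mathbf q_i)^\top\varphi(\mathbf k_j)(\widehat{\mathbf M}_\alpha)_{ij}$. The required sparse products take time proportional to the number of nonzero entries, so the expected cost is $\mathcal O(\sum_in_i)$ by Lemma 3.3. This sum is $nN$ in case (a) and at most $n(N+2|\mathcal E|)$ in case (b). ∎

**Further comments.** With (1), the same guarantee costs $\mathcal O(Nt^{-2}\log(1/\delta))$. The improvement has two costs. Our dependence on $p$ is $p^{-3}$ rather than $p^{-1}$, so the gain begins when $c^2t^{-1}\sqrt{\log(1/\delta)}$ exceeds a constant multiple of $p^{-2}$. Also, as with the asymmetric GRFs of Reid et al. (2024a), the estimated mask need not be symmetric or positive semidefinite. Masking requires neither property.

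## 4 Lower bounds

A *probe* asks for the degree of a node, for its $r$th neighbour and the weight of that edge, or for the weight between two given nodes. Probes may be adaptive and may address any node. Call a weighted graph *admissible* if $\max_{u,q}|\mathbf W_{uq}|d_u\le1$. Every instance below satisfies the hypotheses of (1) with $p=1/2$ and $c\le6$.

**Theorem 4.1 (The rate and the Gaussian tail are optimal).** *Let $\mathbf M=(\mathbf W+\mathbf W^2)^2$, $0<\delta\le1/100$ and $0<t\sqrt{\log(1/\delta)}\le1/32$. Suppose that a randomised algorithm, given $i$ and $j$, estimates $\mathbf M_{ij}$ to within $t$ with probability at least $1-\delta$ on every admissible graph. Then on some admissible input its expected number of probes is at least*
$$\frac{\sqrt{\log(1/\delta)}}{64\,t}.$$

Scheduled GRFs match this bound up to a constant, although each feature is computed without knowing the other node.

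The next result shows why we changed the rule by which walkers interact. It applies to ordinary GRFs with independent query and key ensembles, however the walkers within an ensemble are coupled.

**Proposition 4.2 (Coupling alone is insufficient).** *Let $\mathbf\Phi=\mathbf I+\mathbf W^2$ and $\mathbf M=\mathbf\Phi^2$. Suppose that, on every admissible graph, $\xi(i)\in\mathbb R^N$ is computed from $i$ with at most $T\ge1$ probes in expectation. Let $\xi'(j)$ be independent of $\xi(i)$, with mean $\mathbf\Phi e_j$. Then for some admissible graph and some $i,j$, the root mean squared error of $\xi(i)^\top\xi'(j)$ is $\Omega(T^{-3/4})$.*

Finally, access to the whole graph would barely improve the sparsity.

**Proposition 4.3 (Sparsity is nearly optimal).** *Let $\mathbf M=(\mathbf I+\mathbf W)^2$ and let $t>0$ be sufficiently small. There is an admissible graph with the following property. If random real query and key features, of any dimension, estimate each entry of $\mathbf M$ to within $t$ with probability at least $1-t^4$, then some feature has at least $1/(40t)$ nonzero entries in expectation.*

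At this confidence, scheduled GRFs have $\mathcal O(t^{-1}\sqrt{\log(1/t)})$ nonzero entries. The three proofs are in Apps. A.3–A.5.

## 5 Conclusion

Scheduling the walkers, and counting only simultaneous visits, squares the convergence rate of GRFs under the original hypotheses. The resulting tradeoff between probes, accuracy and confidence is optimal for fixed $p$ and $c$. Our results are theoretical and, like (1), concern individual mask entries. We leave open the best dependence on $p$, and whether a positive semidefinite estimate can attain the same rate at the same cost.

## A Proofs

### A.1 Proof of Thm. 3.2

We begin with a single batch.

**Lemma A.1.** *Let $g:[0,1)\to\mathbb R$ equal $g_q$ on each of finitely many disjoint intervals $I_q$, and vanish elsewhere. Let $U_s\sim\mathrm{Unif}[\frac{s-1}m,\frac sm)$, $s=1,\dots,m$, be independent. Then $\sum_sg(U_s)-m\int_0^1g$ is $(\sum_qg_q^2)$-sub-Gaussian.*

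*Proof.* The variable is centred. Let $R_s$ be the maximum minus the minimum of $g$ on the $s$th stratum. Say that $I_q$ *cuts* a stratum if it intersects the stratum without containing it.

If $R_s>0$, no interval contains stratum $s$. Its two extreme values are distinct, and each is either $0$ or the value on a cutting interval. So for every $s$,
$$R_s^2\le2\sum_{q:\ I_q\text{ cuts stratum }s}g_q^2 .$$
An interval can cut only the first and last strata that it intersects. Hence $\sum_sR_s^2\le4\sum_qg_q^2$. By Hoeffding's lemma, $g(U_s)-\mathbb Eg(U_s)$ is $(R_s^2/4)$-sub-Gaussian, and independence gives the claim. ∎

Fix $i,j$, and define
$$Z_k:=\frac{h_ih_j}{n_in_j}\sum_{\substack{x,x'\text{ meet}\\a(x)+a(x')=k}}\frac{\sigma(x)\sigma(x')}{h_{u(x)}^2},\qquad\text{so that}\quad(\widehat{\mathbf M}_\alpha)_{ij}=\sum_k\beta_kZ_k .$$
The $Z_k$ do not depend on $\alpha$. All initial visits are simultaneous, so $Z_0=\mathbb I[i=j]=(\mathbf B^0)_{ij}$.

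**Lemma A.2.** *For $k\ge1$, the variable $Z_k-(\mathbf B^k)_{ij}$ is $\frac{3k}{pn^2}$-sub-Gaussian.*

*Proof.* Reveal the batches in the order (4), and let $\mathcal F_\tau$ be the history after $\tau$ batches. The ensembles are independent, and each selects batches using only its own history. Thus $\mathcal F_\tau$ determines the next batch, and the numbers used by that batch are fresh.

*Step 1: a potential.* Give a score to each pair consisting of a query walker and a key walker. While both are alive, in states $(u,a,\sigma)$ and $(v,b,\sigma')$ with $a+b\le k$, the score is
$$\frac{\sigma\sigma'}{h_uh_v}(\mathbf B^{k-a-b})_{uv}.$$
Freeze the score as soon as $a+b=k$. If either walker halts before then, freeze it at $0$. Let $S_\tau$ be the total score after $\tau$ batches, held constant after termination. Initially,
$$S_0=\frac{n_in_j}{h_ih_j}(\mathbf B^k)_{ij}.$$

A batch moves at most one member of any pair, and a move that does not halt increases $a+b$ by exactly one. So each pair of walkers has at most one pair of simultaneous visits with total age $k$. If it has one, its final score is $\sigma\sigma'\mathbb I[u=v]/h_u^2$. Otherwise its final score is $0$. Therefore
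$$S_\infty=\frac{n_in_j}{h_ih_j}Z_k .$$

*Step 2: one batch.* Condition on $\mathcal F_\tau$, and suppose that the next batch consists of $m=2^\ell$ query walkers in state $(u,a,\sigma)$. If $a\ge k$, no score changes. Otherwise, the unfrozen partners of each walker in the batch are exactly the live key walkers of age at most $k-1-a$.

Let $r_b(v)$ be $h_v^{-1}$ times the sum of the signs of the live key walkers of age $b$ at node $v$. Put
$$y=\sum_{b=0}^{k-1-a}\mathbf B^{k-1-a-b}r_b .$$
Before the move, the scores of one walker in the batch with these partners sum to $\sigma(\mathbf By)_u/h_u$. After a move with number $U$, they sum to
$$g(U)=\begin{cases}\sigma\operatorname{sgn}(\mathbf W_{uq})\,y_q/h_q&\text{if }U\in I_{uq},\\0&\text{if the walker halts.}\end{cases}$$
Since $|I_{uq}|=|\mathbf B_{uq}|h_q/h_u$, we have $\int_0^1g=\sigma(\mathbf By)_u/h_u$. Hence
$$S_{\tau+1}-S_\tau=\sum_{s=1}^mg(U_s)-m\int_0^1g .$$
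By Lemma A.1 and $h_q\ge1$, this increment is conditionally $\|y\|_2^2$-sub-Gaussian.

*Step 3: the schedule.* The key ensemble has completed round $\ell+1$ and has not begun round $\ell$. By (3), each of its states holds fewer than $2m$ walkers. A sum of signs is a difference of two such counts, so $|r_b(v)|\le2m$.

Let $\nu_b$ be the number of live key walkers of age $b$. Then $\|r_b\|_1\le\nu_b$, so $\|r_b\|_2^2\le2m\nu_b$. Also $\sum_b\nu_b\le n_j$. Using $\|\mathbf B\|_2\le\gamma$ and Cauchy–Schwarz,
$$\|y\|_2^2\le\Big(\sum_{b=0}^{k-1-a}\gamma^{k-1-a-b}\sqrt{2m\nu_b}\Big)^2\le\frac{2mn_j}{1-\gamma^2}=\frac{2mn_j}p .$$
Since $\mathbf B$ is symmetric, the same argument applies to a key batch of size $m=2^\ell$. The query ensemble has then completed round $\ell$, so the bound is $mn_i/p$.

*Step 4: summation.* Let $v_\tau$ be the bound from Step 3 for batch $\tau$. Set $v_\tau=0$ if the batch has age at least $k$ or the process has ended. The sequence $(v_\tau)$ is predictable. Every walker is moved at most $k$ times at an age below $k$, so on every sample path
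$$\sum_\tau v_\tau\le kn_i\frac{2n_j}p+kn_j\frac{n_i}p=\frac{3kn_in_j}p .$$
For each $\theta$, the process $\exp\big(\theta(S_\tau-S_0)-\frac{\theta^2}2\sum_{\tau'\le\tau}v_{\tau'}\big)$ is a nonnegative supermartingale. By Fatou's lemma, $S_\infty-S_0$ is $(3kn_in_j/p)$-sub-Gaussian. Multiplying by $h_ih_j/(n_in_j)$ gives the parameter
$$\frac{3k\,h_i^2h_j^2}{p\,n_in_j}\le\frac{3k}{pn^2}.\qquad∎$$

To prove the theorem, put $D_k=\gamma^k(Z_k-(\mathbf B^k)_{ij})$. Then $D_0=0$ and
$$(\widehat{\mathbf M}_\alpha)_{ij}-(\mathbf M_\alpha)_{ij}=\sum_k\alpha_k\Big(\frac\rho{1-p}\Big)^kD_k.\tag{9}$$
Since $\gamma^{2k}\le e^{-kp}$, Lemma A.2 shows that $D_k$ is sub-Gaussian with parameter
$$\frac{3\,kp\,e^{-kp}}{p^2n^2}\le\frac3{e\,p^2n^2}.\tag{10}$$
The right side of (9) is a convex combination of the variables $\pm C_\alpha D_k$. By convexity of the exponential, it is $3C_\alpha^2/(ep^2n^2)$-sub-Gaussian. This proves unbiasedness. It also proves (7), because $e/6>1/3$.

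For (8), note that by (9) the supremum is at most $C\sup_{k\ge1}|D_k|$. Let $\eta=p^2n^2t^2/(6C^2)$. If $\eta<1/2$, the claimed bound exceeds $1$. Otherwise, apply $ze^{-z}\le1/(1+z)$, valid for $z\ge0$, to the left side of (10). A union bound gives
$$\Pr\Big(\sup_{k\ge1}|D_k|>\frac tC\Big)\le\sum_{k\ge1}2e^{-\eta(1+kp)}\le\frac{2e^{-\eta}}{p\eta}\le\frac4pe^{-\eta}.\qquad∎$$

### A.2 Proof of Lemma 3.3

**Expected sparsity.** Group the visits in (6) by the batch that ends them. The $m=2^\ell$ visits of a batch share their node, age, sign and final round. The sum of their vectors $T_\bullet(x)$ therefore has at most $1+(\ell+1)+m\le3m$ nonzero entries. The vector $A_\bullet(a)$ has at most $a+2$. So the feature has at most
$$Y:=3\sum_x(a(x)+2)$$
nonzero entries. The expected number of visits of age $a$ is at most $n_i\gamma^a$, whence
$$\mathbb EY\le3n_i\frac{2-\gamma}{(1-\gamma)^2}=\frac{3n_i(2-\gamma)(1+\gamma)^2}{p^2}\le\frac{12n_i}{p^2}.$$

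**Sparsity with high probability.** If walker $w$ makes $L_w$ visits, then $Y\le6\sum_wL_w^2$. For integers $b\ge0$ we have $\Pr(L_w>b)\le e^{-pb/2}$. So with probability at least $1-\delta/2$, every $L_w$ is at most $\Lambda:=\lceil\frac2p\log\frac{2n_i}\delta\rceil$.

Put $\theta=p/(4\Lambda)$ and $\psi(L)=\theta\min(L,\Lambda)^2$, so that $\psi(L)\le pL/4$. Give a halted walker the value $e^{\psi(L_w)}$. Give a live walker the expectation of this quantity if it were to continue alone from its current state.

When a batch moves, the conditional expectation of the product of its values is a product of $m$ stratum means. Their average is the common value before the move. By the AM–GM inequality, the product of all $n_i$ values is a supermartingale. Writing $L$ for the number of visits of a lone walker from $i$, we obtain
$$\mathbb Ee^{\sum_w\psi(L_w)}\le\big(\mathbb Ee^{\psi(L)}\big)^{n_i}\le\big(1+\theta\,\mathbb E[L^2e^{pL/4}]\big)^{n_i}\le e^{\mathcal O(\theta n_i/p^2)}.$$
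The last step holds because $pL$ is stochastically dominated by $1+2E$, with $E$ a standard exponential variable. Markov's inequality and a union bound now give, with probability at least $1-\delta$,
$$Y=\mathcal O\Big(\frac{n_i}{p^2}+\frac\Lambda p\log\frac2\delta\Big)=\mathcal O\Big(\frac{n_i+\log^2(2/\delta)}{p^2}\Big).$$

**Running time.** Writing the feature batch by batch takes time $\mathcal O(Y)$. There are at most $n_i/(1-\gamma)\le2n_i/p$ moves in expectation, so it remains to implement each move in constant expected time.

To find batches in round $\ell$, keep each occupied state in a doubly linked list indexed by $\min(\ell,\lfloor\log_2(\text{occupancy})\rfloor)$. An arrival or departure refiles one state in constant time. The round ends when list $\ell$ is empty, and the other lists are then already correct for the next round.

In cases (a) and (b), $P_{uq}\le1/d_u$. Place the interval of the $r$th neighbour at the start of the cell $[\frac{r-1}{d_u},\frac r{d_u})$. Locating $U$ then needs only $d_u$ and one entry of the adjacency list.

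In general, lay the intervals consecutively and store, for each of these $d_u$ cells, the intervals that intersect it. There are at most $2d_u$ such incidences, so the tables take time $\mathcal O(N+|\mathcal E|)$ to build. Each walker's number is uniform given the past, so a lookup examines at most two intervals in expectation. ∎

### A.3 Proof of Thm. 4.1

**The instances.** For $z\in\{0,1\}^{d\times d}$, define a graph $\mathcal G_z$ on the $4(d+1)$ nodes $i^\pm,j^\pm,u_r^\pm,v_s^\pm$, where $1\le r,s\le d$. For each sign, join $i^\pm$ to every $u_r^\pm$, and $j^\pm$ to every $v_s^\pm$. If $z_{rs}=1$, add the edges $u_r^+v_s^+$ and $u_r^-v_s^-$. If $z_{rs}=0$, add $u_r^+v_s^-$ and $u_r^-v_s^+$. Give every edge weight $1/(d+1)$, so that $\mathcal G_z$ is admissible.

Order the adjacency lists by the indices $r,s$. The answer to any probe then depends on at most one bit of $z$, and we may assume that the probe reveals this bit.

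Take $i=i^+$ and $j=j^+$. The graph is bipartite with these nodes on opposite sides, so even powers of $\mathbf W$ vanish at $(i,j)$. There are $|z|=\sum_{r,s}z_{rs}$ walks of length three between them. Hence
$$\mathbf M_{ij}=\frac{2|z|}{(d+1)^3}.$$

**Reduction to testing.** Put
$$\lambda=\log(1/\delta),\qquad\Delta=(2t\sqrt\lambda)^{1/2}\le\tfrac14,\qquad d=\lceil\sqrt{2\lambda}/\Delta\rceil .$$
Since $\sqrt{2\lambda}/\Delta\ge12$, we have $d\ge12$ and $d+1\le\frac76\sqrt{2\lambda}/\Delta$. Under $\mu_\pm$, let the bits be independent with mean $\frac12\pm\Delta$.

By Hoeffding's inequality, $\pm(|z|-d^2/2)>d^2\Delta/2$ with $\mu_\pm$-probability at least $1-e^{-d^2\Delta^2/2}\ge1-\delta$. On this event,
$$\pm\Big(\mathbf M_{ij}-\frac{d^2}{(d+1)^3}\Big)>\frac{d^2\Delta}{(d+1)^3}\ge\Big(\frac{12}{13}\Big)^2\frac67\,\frac{\Delta^2}{\sqrt{2\lambda}}\ge\frac{\Delta^2}{2\sqrt\lambda}=t .$$
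Comparing the algorithm's output with $d^2/(d+1)^3$ therefore distinguishes $\mu_+$ from $\mu_-$, with error probability at most $2\delta$ under each.

**Counting probes.** Let $\overline T$ be the expected number of probes under $\mu_+$. Each newly revealed bit contributes Kullback–Leibler divergence
$$2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2 .$$
The chain rule and the data processing inequality give
$$16\Delta^2\,\overline T\ge(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge\frac\lambda2,$$
where the last step uses $\delta\le1/100$. Thus $\overline T\ge\lambda/(32\Delta^2)=\sqrt\lambda/(64t)$, and some $z$ attains at least this average. ∎

### A.4 Proof of Prop. 4.2

Use the graph $\mathcal G_z$ of App. A.3, with $d=\lceil\sqrt{2T}\rceil$, uniformly random $z$ and $i=i^+$. Condition on $z$ and $\xi(i)$, and apply Jensen's inequality to each $\xi'(j)$. Since $\mathbf\Phi\succeq\mathbf I$,
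$$\sum_j\mathbb E\big(\xi(i)^\top\xi'(j)-\mathbf M_{ij}\big)^2\ge\mathbb E\|\mathbf\Phi(\xi(i)-\mathbf\Phi e_i)\|_2^2\ge\mathbb E\|\xi(i)-\mathbf\Phi e_i\|_2^2 .$$
The coordinate of $\mathbf\Phi e_i$ at $v_s^+$ is $\sum_rz_{rs}/(d+1)^2$. Given the probe answers and internal randomness used for $\xi(i)$, the unrevealed bits remain independent and uniform. Each adds $1/(4(d+1)^4)$ to the conditional variance of one such coordinate.

At least $d^2-T\ge d^2/2$ bits are unrevealed in expectation, so the right side is at least $d^2/(8(d+1)^4)$. Averaging over $z$ and the $4(d+1)$ choices of $j$, some instance has mean squared error at least
$$\frac{d^2}{32(d+1)^5}=\Omega(T^{-3/2}).\qquad∎$$

### A.5 Proof of Prop. 4.3

We use the theorem of Warren (1968): if $R\ge S$, then $R$ real polynomials of degree at most $D$ in $S$ variables realise at most $(4eDR/S)^S$ sign vectors in $\{-1,+1\}^R$.

Let $d=\lfloor1/(2t)\rfloor$. Take $d$ left blocks and $d$ right blocks, each of $d$ nodes. Join every left block to every right block by an arbitrary perfect matching, with edge weights $1/d$. This gives $(d!)^{d^2}\ge(d/e)^{d^3}$ admissible graphs. For $i$ on the left and $j$ on the right, $\mathbf M_{ij}$ is $2/d$ on edges and $0$ otherwise.

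Call a choice of left query features and right key features *accurate* if all $d^4$ dot products are within $t$ of these entries. Since $t<1/d$, the strict signs of the dot products minus $1/d$ then determine the graph.

Suppose that every graph had an accurate choice with at most $S=\lfloor d^3/8\rfloor$ nonzero entries in total. Relabel the coordinates used as $1,\dots,S$. There are at most $\binom{2d^2S}S\le(2ed^2)^S$ ways to choose $S$ positions containing the supports. For each of these, Warren's theorem allows at most $(8ed^4)^S$ sign vectors. Hence
$$(d/e)^{d^3}\le(16e^2d^6)^{d^3/8},$$
which is false for large $d$.

So on some graph, every accurate choice has more than $d^3/8$ nonzero entries, an average of more than $d/16$ over its $2d^2$ vectors. By a union bound, the random features are accurate with probability at least $1-d^4t^4\ge15/16$. Some feature therefore has at least $15d/256$ nonzero entries in expectation. This exceeds $1/(40t)$ for small $t$. ∎

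## B Extended discussion on related work

1. **GRFs and topological masking.** The problem, the bound (1) and the tensor product used in Cor. 3.4 are due to Reid et al. (2024a), building on Choromanski (2023) and Reid et al. (2024b). Removing the diagonal bias with two independent ensembles is a known device (see Zhang et al., 2025).

2. **Coupled and stratified walks.** Spreading co-located walkers over different neighbours is the idea behind repelling random walks (Reid et al., 2024c). Stratified simulation of Markov chains is older (see Fakhereddine et al., 2016), and Weare and Webber (2023) use related unbiased rounding in linear solvers. Our batch move belongs to this family. Prop. 4.2 shows that better local estimates of the rows of $\mathbf\Phi$ cannot by themselves give Thm. 3.2.

3. **Push and bidirectional estimators.** Moving mass only when it exceeds a threshold comes from local push (Andersen et al., 2006). The potential in Lemma A.2 is a two-sided relative of the invariants of Lofgren et al. (2015) and Banerjee and Lofgren (2015). Randomised pushes appear in Wang et al. (2020), and Bertram et al. (2025) combine them with an invariant that holds in expectation. Cui et al. (2026) is a recent development of the push-and-sample approach. To our knowledge, the new ingredients here are the common schedule (4), the resulting degree-free variance bound, and the sparse factorisation (6).

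4. **Rates for a single pair.** For PageRank entries of constant size, Lofgren et al. (2015) need time $\mathcal O(\sqrt{d\log(1/\delta)}/t)$, with $d$ the degree of the target. For effective resistance on expanders, Yang et al. (2025) obtain $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ at relative error $\varepsilon$. Cui et al. (2025) obtain $\widetilde{\mathcal O}(\varepsilon^{-2/3})$ at absolute error $\varepsilon$, which on a $d$-regular expander corresponds to $(d/t)^{2/3}$ on our scale. These bounds can be smaller than ours at low degree, but all grow with $d$.

5. **Lower bounds.** Yang et al. (2025) prove an $\Omega(1/\varepsilon)$ bound for effective resistance at constant confidence. Thm. 4.1 concerns a fixed polynomial mask and also determines the dependence on $\delta$. Hiding bits in edge switches, the divergence argument and the counting of sign patterns are standard techniques.
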